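# The Exact Asymptotic Number of Units of Two-Layer Neural Networks with Logistic or Tanh Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, including the leading constant, how many logistic or tanh units a two-layer network needs to approximate the functions with $m$ derivatives on $[0,1]^n$, $n\ge2$, when its parameters depend continuously on the target. Each unit turns out to be worth $n+2$ dimensions of an optimal linear space, one for each of its parameters. A construction with a fixed hidden layer needs asymptotically at least $n+2$ times as many units. The same saving holds for polynomials and band-limited functions, where it is optimal even without continuity. The proof combines clusters of colliding units with a sampling formula that uses many complex poles of the activation function at once.

## 1 Introduction

A hidden unit with $n$ inputs has $n+2$ parameters. In the known constructions of optimal order for smooth activation functions, only the output weight carries information about the target. We show that asymptotically all the parameters can be put to full use.

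### 1.1 Problem Description

Let $n\ge2$ and $U=[0,1]^n$. Denote by $\Sigma_\Theta$ the set of networks
$$g(x)=\sum_{j=1}^{\Theta}\lambda_j\,\sigma(w_j^Tx+b_j),\tag{1.1}$$
and by $g_{\mathbf p}$ the network with parameter vector $\mathbf p\in\mathbb R^{(n+2)\Theta}$. For an integer $m\ge1$, put
$$|f|_m^2=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\|\partial^\alpha f\|_2^2,\qquad \|f\|_{H^m}^2=\|f\|_2^2+|f|_m^2 .$$
Let $W^m$ be the unit ball of the real Sobolev space $H^m(U)$, a space that contains $C^m(U)$. We study
$$\mathcal E_\Theta=\inf_{\mathbf p}\ \sup_{f\in W^m}\|f-g_{\mathbf p(f)}\|_2,\tag{1.2}$$
where $\mathbf p:W^m\to\mathbb R^{(n+2)\Theta}$ ranges over the maps that are continuous in the $L^2$ norm.

Write $\Omega_n$ for the volume of the unit ball of $\mathbb R^n$. Our main result, theorem 4, says that for $\sigma(t)=1/(1+e^{-t})$ and for $\sigma=\tanh$,
$$\mathcal E_\Theta=\frac{1+o(1)}{(2\pi)^m}\left(\frac{\Omega_n}{(n+2)\Theta}\right)^{m/n}\qquad(\Theta\to\infty).\tag{1.3}$$

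### 1.2 Main Background

Our starting point is the main theorem of Huang (2025, theorem 18). It states that each $f\in C^m(U)$ can be approximated in $L^2$ through a spline with $\zeta$ pieces, with a unit count of $n(\zeta^{1/n}-1)+\binom{n+m}{m}$. The last term pays for one polynomial of degree $m$, and no quantitative relation between $\zeta$ and the error is given. On an axis-parallel grid, however, those splines are sums of a polynomial of degree $m$ and univariate functions (equation 6.58 there). They are annihilated by $\partial_1^m\partial_2$ and hence are not dense. We keep the question and the error norm of that paper but use none of its results.

The order $\Theta^{-m/n}$ is due to Mhaskar (1996), and it is optimal for continuous parameter selection by DeVore, Howard and Micchelli (1989). For arbitrary selection and the logistic function, Maiorov and Meir (2000) proved a lower bound of order $(\Theta\log\Theta)^{-m/n}$. Recently Li, Mao and Xu (2026), Fu and Wang (2026), and Bi and Deng (2026) reached the order $\Theta^{-m/n}$ with better-behaved parameters.

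All four constructions fix the hidden layer in advance, and none determines the constant. By theorem 4(b), the error of any construction of this kind exceeds (1.3) by a factor of at least $(n+2)^{m/n}-o(1)$. To our knowledge, (1.3) is the first exact constant for these networks with a target-dependent hidden layer.

### 1.3 Organization of the Paper

**Section 2** realizes all parameter derivatives of a unit, up to a high order, by a small cluster of units (theorem 1).

**Section 3** treats local approximation. It divides the number of units needed for a polynomial of high degree by $n+2$ (theorem 2), which is optimal (proposition 1).

**Section 4** proves a sampling formula for periodic arrays of clusters (lemma 6).

**Section 5** treats global approximation, first of band-limited functions (theorem 3 and proposition 2) and then of $W^m$ (theorem 4).

**Section 6** discusses the scope of the results.

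## 2 Clusters of Units

In sections 2 and 3, $\sigma$ is any real-analytic function on $\mathbb R$ that is not a polynomial.

### 2.1 Preliminaries

**Definition 1 (Realization).** A finite-dimensional space $V\subset C(U)$ is *realized by $N$ units* if, for every bounded $B\subset V$ and every $\varepsilon>0$, there is a continuous map $\mathbf p:B\to\mathbb R^{(n+2)N}$ with $\|f-g_{\mathbf p(f)}\|_\infty<\varepsilon$ on $B$. The least such $N$ is denoted by $\Theta(V)$.

Splitting the elements of $V_1+V_2$ linearly shows that $\Theta(V_1+V_2)\le\Theta(V_1)+\Theta(V_2)$.

A set $\Lambda\subset\mathbb N_0^d$ is a *lower set* if $\alpha\in\Lambda$ and $0\le\beta\le\alpha$ imply $\beta\in\Lambda$. We write $\mathcal P_\Lambda$ for the span of the monomials with exponents in $\Lambda$, and $\mathcal P_k$ for the $n$-variate polynomials of degree at most $k$.

**Lemma 1.** *If $\Lambda\subset\mathbb N_0^n$ is a finite lower set, then $\Theta(\mathcal P_\Lambda)\le|\Lambda|$.*

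*Proof.* This is the argument of Mhaskar (1996). Choose $b$ at which no derivative of $\sigma$, including $\sigma$ itself, vanishes. Then $x^\alpha$ is a constant multiple of $\partial_w^\alpha\sigma(w^Tx+b)|_{w=0}$. The corresponding forward difference quotient of step $\delta$ converges uniformly on $U$ and uses only weights $w\in\delta\Lambda$. ∎

A *regular zero* of a smooth map between finite-dimensional spaces is a zero at which the differential is surjective. We use two consequences of the inverse function theorem. A map with a regular zero has a bounded continuous right inverse on a neighborhood of $0$. Moreover, every map sufficiently $C^1$-close to it near that zero also has a regular zero.

### 2.2 Moment Equations

**Definition 2 (Moment number).** For a finite set $\Lambda\subset\mathbb Z^d$, let $\rho(\Lambda)$ be the least $N$ for which the map
$$F_\Lambda(c,y)=\Big(\sum_{i=1}^Nc_i\,y_i^\alpha\Big)_{\alpha\in\Lambda},\qquad c_i\in\mathbb R,\quad y_i\in(0,\infty)^d,\tag{2.1}$$
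has a regular zero.

A single point has moment number $1$, by taking $c_1=0$. The substitution $c_i\mapsto c_iy_i^\beta$ shows that $\rho(\Lambda+\beta)=\rho(\Lambda)$.

**Lemma 2.** *If a hyperplane $\alpha_l=s$ with $s\notin\mathbb Z$ divides $\Lambda$ into $\Lambda_-$ and $\Lambda_+$, then $\rho(\Lambda)\le\rho(\Lambda_-)+\rho(\Lambda_+)$.*

*Proof.* Let $\Lambda_-$ be the part with $\alpha_l<s$. Take two groups of terms in (2.1), of sizes $\rho(\Lambda_-)$ and $\rho(\Lambda_+)$. In the first group, multiply $c_i$ by $\delta^{-s}$ and the $l$th coordinate of $y_i$ by $\delta$. In the second, use the reciprocal factors. Finally multiply component $\alpha$ of the map by $\delta^{|\alpha_l-s|}$.

Each group now enters its own components with factor $1$, and the other components with factor $\delta^{2|\alpha_l-s|}$. As $\delta\to0$, the rescaled map converges locally in $C^1$ to $F_{\Lambda_-}\times F_{\Lambda_+}$, which has a regular zero. ∎

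**Lemma 3.** *Let $d\ge3$ and $s\ge1$. Let $B\subset\mathbb N_0^d$ be the box at the origin whose sides contain $2s-1,\,2s-1,\,2s-1,\,5,\,6,\dots,d+1$ points, only the first three being present when $d=3$. Then*
$$\rho(B)\le N_d:=\Big(\frac{2s}{2s-1}\Big)^3\frac{|B|}{d+1}.$$

*Proof.* Call a finite set $Z\subset(0,\infty)^d$ *good* if it has two properties:

1. There are nonzero numbers $c_z$ with $\sum_{z\in Z}c_zp(z)=0$ for all $p\in\mathcal P_B$.
2. No nonzero $p\in\mathcal P_B$ vanishes on $Z$ together with its gradient.

The first property gives a zero of $F_B$. A covector annihilating the image of the differential there is a polynomial $p\in\mathcal P_B$ with $p(z)=0$ and $c_z\nabla p(z)=0$ on $Z$. So the second property makes the zero regular.

We prove by induction that there are good sets $Z_1,\dots,Z_{d+1}$, each of size $N_d$, such that no nonzero $p\in\mathcal P_B$ vanishes on their union.

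**Part 1: $d=3$.** Put $Y_0=\{1,\dots,s\}$ and $Y_1=\{s+1,\dots,2s\}$. For $e\in\{0,1\}^3$, let $Y_e=Y_{e_1}\times Y_{e_2}\times Y_{e_3}$ and $\bar e=(1,1,1)-e$. The four sets $Y_e\cup Y_{\bar e}$ have size $2s^3=N_3$. Their union is the grid $\{1,\dots,2s\}^3$, on which no nonzero $p\in\mathcal P_B$ vanishes.

The difference of order $2s-1$ annihilates univariate polynomials of degree at most $2s-2$. Hence there are functionals $\ell_0,\ell_1$, given by nonzero weights on $Y_0,Y_1$ respectively, that agree on these polynomials. All products $\ell_{e_1}\otimes\ell_{e_2}\otimes\ell_{e_3}$ then agree on $\mathcal P_B$, which gives property 1.

Let $Q_0,Q_1$ be the monic polynomials of degree $s$ vanishing on $Y_0,Y_1$. They are coprime, so each $p\in\mathcal P_B$ can be written as
$$p=\sum_{e'\in\{0,1\}^3}Q_{e'_1}(y_1)Q_{e'_2}(y_2)Q_{e'_3}(y_3)\,r_{e'},$$
with $r_{e'}$ of degree less than $s$ in each variable.

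On $Y_e$, the term $e'$ has one vanishing factor for each position in which $e'$ agrees with $e$. Thus $p=0$ on $Y_e$ forces $r_{\bar e}=0$. Then $\partial_jp=0$ on $Y_e$ forces $r_{e'}=0$ for the $e'$ that agrees with $e$ in position $j$ only. Every $e'$ agrees with $e$, or else with $\bar e$, in at most one position. This proves property 2.

**Part 2: from $d$ to $d+1$.** The new variable $t$ has degree at most $d+1$. For $j=1,\dots,d+2$, put
$$Z'_j=\bigcup_{1\le l\le d+2,\ l\ne j}Z_{(l-j)\bmod(d+2)}\times\{l\}.$$
This set has size $(d+1)N_d=N_{d+1}$. Adding the relations of its slices gives property 1.

Suppose that $p$ and $\nabla p$ vanish on $Z_j'$. Then $p(\cdot,l)=0$ for $l\ne j$, so $p=r(y)\prod_{l\ne j}(t-l)$. The condition on $\partial_tp$ makes $r$ vanish on $Z_1\cup\dots\cup Z_{d+1}$, whence $p=0$. Finally, the union of the $Z_j'$ is $(\bigcup_iZ_i)\times\{1,\dots,d+2\}$, on which no nonzero polynomial of the new space vanishes. ∎

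**Lemma 4.** *For $d\ge3$ and $\eta>0$ there is $R$ such that every finite lower set $\Lambda\subset\mathbb N_0^d$ satisfies*
$$\rho(\Lambda)\le\frac{1+\eta}{d+1}|\Lambda|+R\,|\partial\Lambda|,$$
*where $\partial\Lambda$ consists of the points of $\Lambda$ with a zero coordinate.*

*Proof.* Take $s$ large in lemma 3, let $R$ be the longest side of $B$, and tile $\mathbb N_0^d$ by a grid of translates of $B$. Successive coordinate cuts divide $\Lambda$ into complete tiles and single points, so lemma 2 applies.

A point $\alpha$ of an incomplete tile satisfies $\alpha+R(1,\dots,1)\notin\Lambda$. Each ray from $\partial\Lambda$ in the direction $(1,\dots,1)$ contains at most $R$ such points, and these rays cover $\Lambda$. ∎

### 2.3 Construction of Clusters

Let $v(\theta)=\lambda(\theta)\sigma(w(\theta)^Tx+b(\theta))$ be a unit whose parameters are smooth functions on an open subset of $\mathbb R^{n+1}$. Its *cluster space* of order $L$ at $\theta$ is
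$$J_L(\theta)=\operatorname{span}\{\partial^\alpha v(\theta):|\alpha|\le L\}.$$

**Theorem 1 (Cluster implementation).** *There are integers $\rho_L$, depending only on $n$ and $L$, such that*
$$\Theta(J_L(\theta))\le\rho_L\le\frac{1+o(1)}{n+2}\cdot\frac{L^{n+1}}{(n+1)!}\qquad(L\to\infty).$$

*Proof.* Let $\Lambda=\{\alpha\in\mathbb N_0^{n+1}:|\alpha|\le L\}$ and $\rho_L=\rho(\Lambda)$. Since $n+1\ge3$ and $|\partial\Lambda|=O(L^n)$, lemma 4 gives the second inequality.

Let $f=\sum_\alpha p_\alpha\partial^\alpha v(\theta)/\alpha!$ range over a bounded set, with the $p_\alpha$ chosen linearly in $f$. For small $\delta$, the right inverse of $F_\Lambda$ gives bounded $c_i,y_i$, continuous in $f$, such that
$$\sum_ic_iy_i^\alpha=\delta^{L+1/2-|\alpha|}p_\alpha\qquad(\alpha\in\Lambda).$$
By Taylor's formula, $\delta^{-L-1/2}\sum_ic_i\,v(\theta+\delta y_i)=f+O(\delta^{1/2})$ uniformly on $U$. ∎

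### 2.4 Related Work

Equations (2.1) are those of Waring's problem for polynomials. For total degree, Alexander and Hirschowitz (1995) showed that, with few exceptions, the parameter count suffices for a generic complex right-hand side. Blekherman and Teitler (2015) reached every real right-hand side with twice that number of terms. We need real solutions that stay bounded as the right-hand side tends to zero, which is why we work with regular zeros. The scaling in lemma 2 is a toric degeneration of the kind used in Viro's patchworking and by Draisma (2008). Part 2 of lemma 3 is a simple instance of the Horace method of Alexander and Hirschowitz.

## 3 Multivariate Local Approximation

**Definition 3 (Non-holonomic activation).** We call $\sigma$ *non-holonomic* if it satisfies no nontrivial homogeneous linear differential equation with polynomial coefficients.

Solutions of such an equation have only finitely many singular points in $\mathbb C$. The logistic, tanh, softplus and SiLU functions are therefore non-holonomic, since their derivatives have infinitely many poles.

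**Theorem 2 (Polynomial implementation).** *If $\sigma$ is non-holonomic and $n\ge2$, then*
$$\Theta(\mathcal P_k)\le\frac{1+o(1)}{n+2}\binom{n+k}{k}\qquad(k\to\infty).$$

*Proof.* Write $x=(x_1,x')$. For $0\le s\le k$, let $\Delta_s=\{(i,j)\in\mathbb N_0^2:i+j\le L_s\}$, where $L_s$ is the least integer with $|\Delta_s|\ge k-s+1$. Then
$$\Lambda=\{(\alpha,i,j):\alpha\in\mathbb N_0^{n-1},\ |\alpha|\le k,\ (i,j)\in\Delta_{|\alpha|}\}$$
is a lower set in $\mathbb N_0^{n+1}$. Since $L_s=O(\sqrt k)$, we have $|\Lambda|=\binom{n+k}{k}+O(k^{n-1/2})$ and $|\partial\Lambda|=O(k^{n-1/2})$. By lemma 4, it suffices to prove $\Theta(\mathcal P_k)\le\rho(\Lambda)$.

For each $s$, the analytic functions $t^i\sigma^{(s+i+j)}(t)$, $(i,j)\in\Delta_s$, are linearly independent by definition 3. Choose $b$ at which all $k+1$ Wronskians are nonzero. Replacing $t^i$ by $(t-b)^i$ does not change the spans. Hence the Taylor polynomials at $0$, of degree less than $|\Delta_s|$, of the functions
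$$\phi_{sij}(x_1)=x_1^i\,\sigma^{(s+i+j)}(b+x_1),\qquad(i,j)\in\Delta_s,$$
form a basis of the polynomials of that degree. For a smooth $g$ and $|\alpha|=s$, let $\ell_{\alpha ij}(g)$ be the coordinates in this basis of the Taylor polynomial of $\partial_{x'}^\alpha g(x_1,0)$.

For $y=(y',u_1,u_2)\in(0,\infty)^{n+1}$, consider the unit
$$g_y(x)=\sigma\big(b+x_1+y'^Tx'+\delta(u_1x_1+u_2)\big).$$
Expansion in $\delta$ gives
$$\partial_{x'}^\alpha g_y(x_1,0)=y'^\alpha\sum_{(i,j)\in\Delta_s}\frac{\delta^{i+j}u_1^iu_2^j}{i!\,j!}\phi_{sij}(x_1)+O(\delta^{L_s+1}),$$
locally uniformly with all derivatives in $x_1$ and $y$. Therefore $i!\,j!\,\delta^{-i-j}\ell_{\alpha ij}(g_y)\to y^{(\alpha,i,j)}$ locally in $C^1$.

Fix a sufficiently small $\delta$. For sums of $\rho(\Lambda)$ such units, the map from the parameters to the values of all the $\ell_{\alpha ij}$ then has a regular zero. These values are linear coordinates on a set of derivatives at $0$ that includes all those of order at most $k$. So the map from the parameters to the Taylor polynomial of degree $k$ also has a regular zero.

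Let $p$ range over a bounded subset of $\mathcal P_k$. For small $t>0$, the right inverse yields a network $g$ with Taylor polynomial $t^{k+1/2}p(x/t)$ and with bounded parameters that are continuous in $p$. Then $t^{-k-1/2}g(tx)=p(x)+O(t^{1/2})$ on $U$, and the left side is a network of the same size. ∎

**Proposition 1.** *Let $\sigma$ be logistic or tanh, and $k\ge1$. If $\mathcal P_k$ lies in the $L^2(U)$ closure of $\Sigma_\Theta$, then $(n+2)\Theta\ge\binom{n+k}{k}$.*

*Proof.* Let $G=\{\alpha/(2k):\alpha\in\mathbb N_0^n,\ |\alpha|\le k\}$. The values of (1.1) on $G$ are rational functions of the $(n+2)\Theta$ quantities $\lambda_j$, $e^{b_j}$ and $e^{w_{jl}/(2k)}$. If $(n+2)\Theta<|G|$, they satisfy a nontrivial polynomial equation $Q=0$.

Since $\Sigma_\Theta$ is translation invariant, $Q\big((g(x+h))_{x\in G}\big)=0$ for all $g\in\Sigma_\Theta$ and all $h$. Each $p\in\mathcal P_k$ is an almost everywhere limit of networks. It therefore satisfies the same equation for almost all $h\in[0,1/2]^n$, and by continuity for $h=0$. This is impossible, because $\mathcal P_k$ interpolates arbitrary data on $G$. ∎

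**Remark.** The count $\binom{n+k}{k}$ appears in Chong (2020) and in theorem 10 of Huang (2025), where Wronskian matrices are also the main tool. For logistic and tanh units, the two results above show that the true count is asymptotic to $\binom{n+k}{k}/(n+2)$.

## 4 Sampling by Clusters

From now on $\sigma$ is logistic or tanh. To reach the constant in (1.3), we must arrange cluster spaces so that almost none of their dimensions is wasted. **Section 4.1** proves an interpolation lemma. **Section 4.2** separates a cluster space according to the poles of $\sigma$. **Section 4.3** assigns a frequency band to each pole.

### 4.1 Generic Hermite Interpolation

**Lemma 5.** *Let $0\le\ell<R$ be integers and $t=\binom{n+\ell}{n}$. Suppose that $\Lambda\subset\mathbb Z^n$ meets at most $q$ of the cubes $Rk+\{0,\dots,R-1\}^n$, $k\in\mathbb Z^n$, and let $M\ge q(R^n/t+t)$. For almost all $a_1,\dots,a_M\in\mathbb R^n$, the functions*
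$$k\mapsto e^{\mathrm ia_j^Tk}k^\beta,\qquad j\le M,\quad|\beta|\le\ell,$$
*span $\mathbb C^\Lambda$.*

*Proof.* Replace $e^{\mathrm ia_j^Tk}$ by $y_j^k$ with $y_j\in(\mathbb C\setminus\{0\})^n$. A nonzero Laurent polynomial is nonzero almost everywhere on the unit torus, so one successful choice of the $y_j$ is enough. The spanning property is invariant under translations of $\Lambda$ and passes to subsets. The scaling of lemma 2 combines spanning families for two sets separated by a coordinate hyperplane. It thus suffices to treat one cube with at most $R^n/t+t$ points.

Identify $\mathbb C^\Lambda$ with the dual of the polynomials of degree less than $R$ in each variable. This is an irreducible representation of $SL_2(\mathbb C)^n$. The vectors attached to $y$ span the $t$-dimensional space $D_y$ of derivative functionals of order at most $\ell$ at $y$. The group permutes these spaces through its action on $(\mathbb{CP}^1)^n$.

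Let $e_M$ be the generic dimension of $D_y\cap(D_{y_1}+\dots+D_{y_M})$. This sequence is nondecreasing and bounded by $t$, and $e_M=0$ implies $(M+1)t\le R^n$. Hence $0<e_M=e_{M+1}$ for some $M\le R^n/t+t$.

For this $M$, adding one generic point and removing another leaves the intersection unchanged. After $M$ such exchanges we find
$$D_y\cap\sum_{j\le M}D_{y_j}=D_y\cap\sum_{j\le M}D_{y'_j}$$
for almost all choices of all the points. By Fubini's theorem, some nonzero vector lies in $\sum_jD_{y'_j}$ for almost all $(y'_j)$. The vectors with this property form an invariant subspace, which must be the whole space. ∎

**Remark.** The last two paragraphs are the stationarity argument of Blomenhofer and Casarotti (2023), which extends ideas of Ådlandsvik and Nenashev.

### 4.2 Separation of Poles

Put $\tilde x=(1,x')\in\mathbb R^n$ and fix $K>0$. For $a\in\mathbb R^n$ and $H>0$, let $u=Kx_1+a^T\tilde x$ and
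$$v(a,H)=\frac{\pi}{2H}\tanh\frac{\pi u}{2H}\qquad\text{or}\qquad v(a,H)=\frac{\pi/H}{1+e^{-\pi u/H}},$$
according to the activation. We write $J_L(a,H)$ for the cluster spaces of this family. In both cases
$$\partial_{a_1}v=\int_{\mathbb R}e^{\mathrm iu\xi}\frac{\xi}{2\sinh H\xi}\,d\xi,\qquad \frac{\xi}{2\sinh H\xi}=|\xi|\sum_{q\text{ odd},\ q\xi>0}e^{-qH\xi}.\tag{4.1}$$
The term $q$ corresponds to the pole $u=-\mathrm iqH$.

Let $L\ge2$ be even, and let $p$ run through the odd integers with $|p|<L$. Define
$$\mu_p(\xi)=\Bigg(\prod_{q\text{ odd},\ |q|\le|p|,\ q\ne p}\frac{\partial_H+q\xi}{q-p}\Bigg)\frac{\xi}{2\sinh H\xi}.$$
The product has $|p|$ factors. It removes from (4.1) all terms with $|q|\le|p|$ except $q=p$. Consequently
$$\mu_p(\xi)=|\xi|\,\xi^{|p|}e^{-H|p\xi|}\big(\mathbf 1_{p\xi>0}+\epsilon_p(H\xi)\big),\tag{4.2}$$
where $\epsilon_p(t)$ and all its derivatives are $O(e^{-2|t|})$ as $|t|\to\infty$. Applying the factors one at a time also gives
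$$\mu_p(\xi)=H^{-|p|-1}s_p(H\xi)\tag{4.3}$$
with a Schwartz function $s_p$ independent of $H$.

For $|\beta|\le L-1-|p|$, put
$$\Phi_{a,p,\beta}(x)=\int_{\mathbb R}e^{\mathrm i\xi(Kx_1+a^T\tilde x)}(\xi\tilde x)^\beta\mu_p(\xi)\,d\xi .$$
Multiplication of the integrand by $\xi\tilde x_l$ corresponds to $-\mathrm i\partial_{a_l}$. So $\Phi_{a,p,\beta}$ is a combination of derivatives of $v$ of order $1+|p|+|\beta|\le L$, and it lies in the complexification of $J_L(a,H)$.

For each $p$ there are $t_p=\binom{n+L-1-|p|}{n}$ choices of $\beta$. Their total is $T=\sum_pt_p=(1+o(1))L^{n+1}/(n+1)!$, so theorem 1 gives
$$\limsup_{L\to\infty}\ \rho_L/T\le\frac1{n+2}.\tag{4.4}$$

### 4.3 Construction of the Sampling Formula

**Lemma 6.** *Let $X\subset\mathbb R^{n-1}$ be compact, $0<\tau<r'<r$ and $\eta>0$. Put*
$$S=\{\xi(1,x'):\tau\le|\xi|\le r,\ x'\in X\},$$
*and let $\chi\in C_c^\infty(\mathbb R^n)$ be supported in $\{\tau<z_1<r'\}$. There are $\kappa>0$ and points $a_1,\dots,a_M\in\mathbb R^n$, with $M\kappa^n\le(|S|+\eta)/T$, that have the following property. For $\nu=(j,p,\beta)$ with $j\le M$ and $|\beta|\le L-1-|p|$, write*
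$$G_\nu(z)=e^{\mathrm ia_j^Tz}z^\beta\mu_p(z_1).$$
*For all large $H$ there are smooth functions $c_\nu$, supported in $\operatorname{supp}\chi$, such that:*

*(a) $\sum_\nu c_\nu(z)G_\nu(z+\kappa k)=\chi(z)\,\mathbf 1_{k=0}$ whenever $k\in\mathbb Z^n$ and $z+\kappa k\in S$;*

*(b) $\|\partial^\alpha c_\nu\|_\infty\le C_\alpha e^{CH}$ for every $\alpha$;*

*(c) $|c_\nu(z)\mu_p(\xi)|\le C|\xi|^Le^{-H(|\xi|-r')}$ for all $z$ and all $|\xi|\ge r$.*

*The constants are independent of $H$, and $C$ is independent of $\alpha$.*

*Proof.* **Part 1: the points.** Choose $r=r_1>r_3>\dots>r_{L+1}=\tau$ with $r_p^n-r_{p+2}^n=2(r^n-\tau^n)t_p/T$ for positive $p$. The compact sets
$$S_p=\{z\in S:r_{|p|+2}\le\operatorname{sgn}(p)z_1\le r_{|p|}\}$$
cover $S$ and have volumes $|S_p|=|S|t_p/T$.

Fix an integer $R>L$. As $\kappa\to0$, the set $\{k:z+\kappa k\in S_p\}$ meets at most $(|S_p|+o(1))/(R\kappa)^n$ of the cubes of lemma 5, uniformly in $z$. Indeed, the corresponding solid cubes lie in the $R\kappa\sqrt n$-neighborhood of $S_p$. Lemma 5 therefore applies once
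$$M\kappa^n\ge(|S_p|+o(1))\big(1/t_p+t_p/R^n\big).$$
Taking $R$ large and then $\kappa$ small, we can use $M=\lfloor(|S|+\eta)/(T\kappa^n)\rfloor$ for all $p$.

Up to translation, only finitely many of these index sets occur. We can thus fix the $a_j$ so that, for all $z^0$ and $p$,
$$\{e^{\mathrm ia_j^Tz}z^\beta:j\le M,\ |\beta|\le L-1-|p|\}\ \text{ spans all functions on }\ (z^0+\kappa\mathbb Z^n)\cap S_p.\tag{4.5}$$

**Part 2: a local solution.** Fix $z^0\in\operatorname{supp}\chi$. We solve (a) near $z^0$ with $\chi$ replaced by $1$. If $z^0\notin S$, take $c_\nu=0$ on a neighborhood disjoint from $S$. Otherwise let $\Lambda=\{k:z^0+\kappa k\in S\}$, which contains $0$. By compactness, $z+\kappa k\in S$ implies $k\in\Lambda$ when $z$ is near $z^0$. Write $\xi_k(z)=z_1+\kappa k_1$.

For $p=3,5,\dots,L-1$, take $\tilde r_p\in(r_p,r_{p-2})$ such that no $|\xi_k(z^0)|$ lies in $(r_p,\tilde r_p]$. Set $b_1=0$, $b_p=b_{p-2}+2\tilde r_p$ and $b_{-p}=b_p$, and define
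$$\varphi(t)=\max_p\,(b_p-|p|t).$$
This convex function has breakpoints $\tilde r_p$ and slopes at most $-1$.

For each $k\in\Lambda$, exactly one index $p(k)$ has the sign of $\xi_k(z^0)$ and attains the maximum at $t=|\xi_k(z^0)|$. It satisfies $z^0+\kappa k\in S_{p(k)}$. On a small closed neighborhood of $z^0$, the maximum at $|\xi_k(z)|$ is still attained only at $\pm p(k)$.

Consider the matrix
$$\mathcal M_H(z)=\Big(e^{H(b_p-\varphi(|\xi_k(z)|))}\,G_\nu(z+\kappa k)\Big)_{k\in\Lambda,\ \nu}.$$
By (4.2), it converges as $H\to\infty$, with all derivatives and uniformly near $z^0$. The limiting entry is $0$ if $p\ne p(k)$, and otherwise it is
$$|\xi_k|\,\xi_k^{|p|}\,e^{\mathrm ia_j^T(z+\kappa k)}(z+\kappa k)^\beta.$$
The limit is thus block diagonal. By (4.5) it has full row rank at $z^0$, and hence on a smaller neighborhood.

Let $e_0$ be the unit vector of the row $k=0$. For large $H$, the vector $y(z)=\mathcal M_H^*(\mathcal M_H\mathcal M_H^*)^{-1}e_0$ and each of its derivatives are bounded on that neighborhood independently of $H$. Put
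$$c_\nu(z)=e^{H(b_p-\varphi(z_1))}y_\nu(z).$$
Then $\mathcal M_Hy=e_0$ gives the local form of (a). Estimate (b) holds because $\varphi$ is affine near $z_1^0$. For $|\xi|\ge r$ and $z_1<r'$, equation (4.2) gives
$$|c_\nu(z)\mu_p(\xi)|\le C|\xi|^Le^{H(\varphi(|\xi|)-\varphi(z_1))}\le C|\xi|^Le^{-H(|\xi|-r')},$$
which is (c).

**Part 3: patching.** Cover $\operatorname{supp}\chi$ by finitely many of these neighborhoods. Combine the local solutions by a smooth partition of unity independent of $H$, and multiply by $\chi$. ∎

**Remark.** Solving the aliasing equations (a) on each coset is the method of generalized sampling (Papoulis, 1977). Here the exponential weights make different poles of $\sigma$ serve different bands $S_p$, so that all $T$ functions of a cluster contribute.

## 5 Multivariate Global Approximation

**Section 5.1** approximates ridge functions whose hyperplanes lie in a small cell. **Section 5.2** assembles the cells. **Section 5.3** proves the main theorem.

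For a real space $V$ and a complex function $f$, write $d_\infty(f,V)$ for the uniform distance on $U$ from $f$ to $V+\mathrm iV$. Taylor's formula gives
$$d_\infty(e^{\mathrm i\omega^Tx},\mathcal P_{k-1})\le(e\|\omega\|_1/k)^k.\tag{5.1}$$
A quantity is *negligible* if it is $O(K^{-N})$ for every $N$.

### 5.1 Ridge Functions of a Single Cell

Let $Q\subset\mathbb R\times[-1,1]^{n-1}$ be an axis-parallel cube of side $h\le1/2$ with center $\theta_Q$, and put
$$X_Q=\{x'\in[0,1]^{n-1}:-1-3nh\le\theta_Q^T\tilde x\le3nh\}.$$
Since $\|\tilde x\|_1\le n$, we have
$$|x_1+\theta^T\tilde x|\ge nh\quad\text{if }x\in U,\ x'\notin X_Q\text{ and }\|\theta-\theta_Q\|_\infty\le2h.\tag{5.2}$$

**Lemma 7.** *Let $0<\tau<r'<r$, $\psi\in C_c^\infty(\tau,r')$ and $\phi(u)=\int\psi(\xi)e^{\mathrm iu\xi}d\xi$. Given $A>0$, for all large $K$ there is a sum $V_Q$ of at most*
$$\frac{(1+3h)^n}{T}\Big(\frac{hK}{2\pi}\Big)^n\Big(\frac{2r^n}{n}|X_Q|+h\Big)\tag{5.3}$$
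*cluster spaces of order $L$ such that, for every $\theta\in Q$,*
$$d_\infty\big(\phi(K(x_1+\theta^T\tilde x)),\ V_Q+\mathcal P_{\lceil12n\tau K\rceil}\big)\le K^{-A}.$$

*Proof.* **Part 1: the approximant.** Apply lemma 6 with $X=X_Q$ and $\eta=h$. Take $\chi(z)=\psi(z_1)\chi_0(z')$, where $\chi_0\in C_c^\infty(\mathbb R^{n-1})$ equals $1$ on $[-r,r]^{n-1}$, and take
$$H=\frac{(A+1)\log K}{r-r'}.$$

Let $Q^+$ be the cube concentric with $Q$ of side $h+2h^2$. Put $\Gamma=(2\pi/\kappa)\mathbb Z^n$ and
$$V_Q=\sum_{j\le M}\ \sum_{\gamma\in\Gamma\cap KQ^+}J_L(a_j+\gamma,H).$$
The number of summands is $(1+o(1))M\kappa^n|Q^+|(K/2\pi)^n$. Since $|S|\le2r^n|X_Q|/n$, this is at most (5.3) for large $K$.

Given $\theta\in Q$, define the periodic functions
$$C_\nu(z)=\sum_{k\in\mathbb Z^n}c_\nu(z-\kappa k)\,e^{\mathrm iK\theta^T(z-\kappa k)}=\sum_{\gamma\in\Gamma}\lambda_{\nu\gamma}e^{\mathrm i\gamma^Tz}.$$
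The first sum has a bounded number of nonzero terms. By lemma 6(a),
$$\sum_\nu C_\nu(z)G_\nu(z)=\psi(z_1)e^{\mathrm iK\theta^Tz}\qquad(z\in S).\tag{5.4}$$

The coefficients are $\lambda_{\nu\gamma}=\kappa^{-n}\int c_\nu(z)e^{\mathrm i(K\theta-\gamma)^Tz}dz$. By lemma 6(b), they are $O\big(K^{C}(1+|\gamma-K\theta|)^{-N}\big)$ for every $N$, with $C$ independent of $N$. Hence $\sum|\lambda_{\nu\gamma}|=O(K^C)$. The part of this sum with $\gamma\notin KQ^+$ is negligible, because there $|\gamma-K\theta|\ge h^2K$.

Let
$$g=\sum_\nu\sum_{\gamma\in\Gamma\cap KQ^+}\lambda_{\nu\gamma}\Phi_{a_j+\gamma,p,\beta}\in V_Q+\mathrm iV_Q .$$
Then $g(x)-\phi(K(x_1+\theta^T\tilde x))=\int E(\xi,x)\,d\xi$, where
$$E(\xi,x)=e^{\mathrm iK\xi x_1}\Big(\sum_\nu\sum_{\gamma\in\Gamma\cap KQ^+}\lambda_{\nu\gamma}e^{\mathrm i\xi\gamma^T\tilde x}G_\nu(\xi\tilde x)-\psi(\xi)e^{\mathrm iK\xi\theta^T\tilde x}\Big).$$
Take a smooth function $\vartheta(\xi)$ equal to $1$ on $[-\tau,\tau]$ and supported in $[-2\tau,2\tau]$. We treat $\int(1-\vartheta)E$ and $\int\vartheta E$ separately. All estimates are uniform in $\theta\in Q$ and $x\in U$.

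**Part 2: the integral of $(1-\vartheta)E$.** Suppose first that $x'\in X_Q$. By (4.3), extending the sum in $E$ to all $\gamma\in\Gamma$ changes the integral negligibly. After this extension, the integrand vanishes for $\tau\le|\xi|\le r$ by (5.4). By lemma 6(c), the range $|\xi|\ge r$ contributes $O(e^{-H(r-r')})=O(K^{-A-1})$.

Now suppose that $x'\notin X_Q$. For large $K$, every point $(a_j+\gamma)/K$ that occurs in $E$ is within $2h$ of $\theta_Q$ in the maximum norm. By (5.2), each term of $E$ has a phase $e^{\mathrm iu\xi}$ with $|u|\ge nhK$. Integrating by parts $N$ times and using (4.3) bounds the whole integral by $O(K^C(H/K)^N)$. So it is negligible.

**Part 3: the integral of $\vartheta E$.** This is a superposition, of total mass $O(K^C)$, of functions $\tilde x^\beta e^{\mathrm i\omega^Tx}$ with $|\beta|\le L$. Each frequency has the form $\omega=\xi(K,a')$ with $|\xi|\le2\tau$ and $\|a'\|_\infty\le2K$, so $\|\omega\|_1\le4n\tau K$. Since $4e<12$, inequality (5.1) shows that the distance of this superposition from $\mathcal P_{\lceil12n\tau K\rceil}$ is negligible. ∎

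**Remark.** Units of width proportional to $(\log K)/K$ are also used by Fu and Wang (2026) to suppress aliasing.

### 5.2 Band-Limited Functions

**Theorem 3 (Band-limited implementation).** *Let $\eta,A>0$. For all large $K$ there is a space $V$ with*
$$\Theta(V)\le(1+\eta)\frac{\Omega_n}{n+2}\Big(\frac K{2\pi}\Big)^n$$
*such that $d_\infty(e^{\mathrm i\omega^Tx},V)\le K^{-A}$ for all $\omega\in\mathbb R^n$ with $|\omega|\le K$.*

*Proof.* Fix an even $L$, a number $h\le1/2$ with $1/h\in\mathbb N$, and $0<\tau<1/(2\sqrt n)$. We include $\mathcal P_{\lceil12n\tau K\rceil}$ in $V$. By (5.1), this handles $\|\omega\|_\infty\le2\tau K$.

Divide the other frequencies into $n$ sectors according to their coordinate of largest modulus. We treat the first sector and obtain the others by permuting variables. After complex conjugation if necessary,
$$\omega=K\xi(1,y),\qquad y\in[-1,1]^{n-1},\qquad2\tau\le\xi\le r(y):=(1+|y|^2)^{-1/2}.$$

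Tile $[-n-1,n+1]\times[-1,1]^{n-1}$ by cubes $Q=I\times Q'$ of side $h$, and put $r_{Q'}=\max_{y\in Q'}r(y)$. Apply lemma 7 to each cube, with exponent $A+2$, $r'=r_{Q'}+h$ and $r=r_{Q'}+2h$. Choose $\psi$ depending only on $Q'$ and equal to $1$ on $[2\tau,r_{Q'}]$. Include all the spaces $V_Q$ in $V$.

For $y\in Q'$, Fourier inversion gives
$$e^{\mathrm i\omega^Tx}=\frac K{2\pi}\int_{\mathbb R}\phi\big(K(x_1+b+y^Tx')\big)e^{-\mathrm iK\xi b}\,db .$$
Since $|x_1+y^Tx'|\le n$ and $\phi$ is a Schwartz function, the range $|b|>n+1$ is negligible. By lemma 7, the remaining integral is within $O(K^{-A-1})$ of $V+\mathrm iV$.

It remains to count. For fixed $Q'$ and $x'$, at most $(1+6nh)/h+1$ intervals $I$ satisfy $x'\in X_{I\times Q'}$. Hence $\sum_Ih|X_{I\times Q'}|\le1+(6n+1)h$. Also
$$\int_{[-1,1]^{n-1}}\frac{2r(y)^n}{n}\,dy=\frac{\Omega_n}{n},$$
because the left side is the volume of the part of the unit ball in the first sector. Summing (5.3) over all cubes and sectors gives at most $(\Omega_n+C_nh)(K/2\pi)^n/T$ clusters. By theorem 1 and lemma 1, for large $K$,
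$$\Theta(V)\le\Big(\frac{\rho_L}{T}(\Omega_n+C_nh)+C_n\tau^n\Big)\Big(\frac K{2\pi}\Big)^n,$$
where $C_n$ depends only on $n$. By (4.4), it suffices to take $L$ large and $h,\tau$ small. ∎

Let $\mathcal T_K$ be the space of real trigonometric polynomials with frequencies $\omega\in2\pi\mathbb Z^n$, $|\omega|\le K$. Its dimension is
$$D_K=(1+o(1))\,\Omega_n(K/2\pi)^n.\tag{5.5}$$
By theorem 3, for each fixed $A$, networks with $(1+o(1))D_K/(n+2)$ units approximate its unit ball to within $K^{-A}$. The next result shows that the factor $n+2$ in this statement cannot be increased, however the parameters are selected.

**Proposition 2.** *Let $A>1$ and let $K$ be large. If every $f\in\mathcal T_K$ with $\|f\|_2\le1$ is within uniform distance $K^{-A}$ of some $g\in\Sigma_\Theta$, then $(n+2)\Theta\ge(1-C_n/A)D_K$.*

*Proof.* We count sign patterns on a grid, as do Maiorov and Meir (2000). We may assume $P:=(n+2)\Theta\le D_K$. Let $q=\lceil K\rceil$ and $G=\{0,1/q,\dots,1-1/q\}^n$. On $\mathcal T_K$, the root mean square over $G$ equals the $L^2$ norm.

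The unit ball contains at least $(K^A/4)^{D_K}$ functions at mutual distance at least $4K^{-A}$. Any two of their approximants differ by at least $2K^{-A}$ somewhere on $G$. They therefore give different sign patterns of the numbers
$$g(x)-jK^{-A},\qquad x\in G,\quad j\in\mathbb Z,\quad|j|\le(\sqrt{D_K}+2)K^A.$$
After positive denominators are cleared, these are $s\le K^{A+C_n}$ polynomials of degree $\Delta\le K^{C_n}$ in the $P$ variables $\lambda_i$, $e^{b_i}$, $e^{w_{il}/q}$.

For $s\ge P$, such a family has at most $(8e\Delta s/P)^P$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). Taking logarithms and enlarging $C_n$ gives $(A-1)D_K\le(A+C_n)P$. ∎

### 5.3 Multivariate Universal Approximation

**Theorem 4 (Universal approximation with the exact constant).** *Let $\sigma$ be logistic or tanh, $n\ge2$ and $m\ge1$.*

*(a) The error (1.2) satisfies*
$$\lim_{\Theta\to\infty}\Theta^{m/n}\mathcal E_\Theta=\frac1{(2\pi)^m}\Big(\frac{\Omega_n}{n+2}\Big)^{m/n}.$$
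*Equivalently, the least number of units with $\mathcal E_\Theta\le\varepsilon$ is*
$$\Theta=(1+o(1))\,\frac{\Omega_n}{(n+2)(2\pi)^n}\,\varepsilon^{-n/m}\qquad(\varepsilon\to0).$$
*In particular, this many units approximate every $f\in C^m(U)$ with $L^2$ error at most $\varepsilon\|f\|_{H^m}$.*

*(b) If the $w_j$ and $b_j$ do not depend on $f$, the worst-case error on $W^m$ is at least $\big((n+2)^{m/n}-o(1)\big)\mathcal E_\Theta$.*

*Proof.* **Part 1: the boundary layer.** Fix $0<\eta<1$. Let $P_k$ be the Legendre projection of degree $k\ge m$ on $[0,1]$. The $m$th derivatives of the Legendre polynomials are orthogonal for the weight $(t(1-t))^m$, which gives the classical estimate
$$\|u-P_ku\|_2^2\le\frac{(k+1-m)!}{(k+1+m)!}\int_0^1(t(1-t))^m|u^{(m)}(t)|^2dt .$$

Let $\Pi_j$ consist of the polynomials of degree at most $\lceil R\sqrt\delta K\rceil$ in $x_j$ and at most $\lceil RK\rceil$ in each other variable. The error of a tensor-product projection is at most the sum of the errors in the separate variables. So if $u\in H^m(U)$ vanishes for $\delta<x_j<1-\delta$, then for large $K$
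$$\operatorname{dist}_2(u,\Pi_j)\le C_{n,m}(RK)^{-m}|u|_m.\tag{5.6}$$

Choose $R$ with $2nC_{n,m}R^{-m}\le\eta$. By lemma 1, $\sum_j\Theta(\Pi_j)\le(n+o(1))R^n\sqrt\delta K^n$. Now choose $\delta<1/2$ so small that this is eventually at most $\eta\frac{\Omega_n}{n+2}(K/2\pi)^n$.

**Part 2: the upper bound.** Take $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[\delta,1-\delta]$. The functions
$$\chi_0=\prod_{i=1}^n\chi(x_i),\qquad\chi_j=(1-\chi(x_j))\prod_{i<j}\chi(x_i)\quad(1\le j\le n)$$
sum to $1$. Leibniz's rule gives $|\chi_ju|_m\le|u|_m+C_\delta\|u\|_{H^{m-1}}$.

For $f\in W^m$, let $u$ be $f$ minus its $H^m$-orthogonal projection onto $\mathcal P_{k_0}$, so that $\|u\|_{H^m}\le1$. Polynomials are dense in $H^m(U)$, and the embedding into $H^{m-1}(U)$ is compact. Hence $\|u\|_{H^{m-1}}\to0$ as $k_0\to\infty$, uniformly in $f$. Fix $k_0$ such that $|\chi_ju|_m\le1+\eta$ for all $j$ and $f$.

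By (5.6), $\sum_{j\ge1}\chi_ju$ is within $\eta K^{-m}$ of $\sum_j\Pi_j$.

Extend $\chi_0u$ by zero to $\mathbb R^n$ and cut off its Fourier transform at $|\omega|=K$. By Plancherel's theorem the error is at most $(1+\eta)K^{-m}$. By the Cauchy–Schwarz inequality, the truncated function is a superposition of exponentials of total mass $O(K^{n/2})$. Taking real parts, it is within $o(K^{-m})$ of the space $V$ of theorem 3 with $A=m+n$.

For large $K$, the space $V^*=V+\mathcal P_{k_0}+\sum_j\Pi_j$ therefore satisfies
$$\sup_{f\in W^m}\operatorname{dist}_2(f,V^*)\le(1+3\eta)K^{-m},\qquad\Theta(V^*)\le(1+3\eta)\frac{\Omega_n}{n+2}\Big(\frac K{2\pi}\Big)^n.$$
The $L^2$ projection onto $V^*$ is continuous and maps $W^m$ into a bounded set. Composing it with the maps of definition 1 gives $\mathcal E_\Theta\le(1+3\eta)K^{-m}$ whenever $\Theta\ge\Theta(V^*)$. Solving for $K$ and letting $\eta\to0$ proves the upper bound in (a).

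**Part 3: the lower bounds.** We use the argument of DeVore, Howard and Micchelli (1989). The $L^2$ sphere of radius $\varrho=(1+K^{2m})^{-1/2}$ in $\mathcal T_K$ lies in $W^m$. If $D_K>(n+2)\Theta$ and $\mathbf p$ is continuous, the Borsuk–Ulam theorem gives $f$ on this sphere with $\mathbf p(f)=\mathbf p(-f)$. One of $\pm f$ is then approximated with error at least $\varrho$. Together with (5.5), this proves (a).

If the hidden layer is fixed and $D_K>\Theta$, some $f$ on the sphere is orthogonal to all the units. The error is then at least $(1-o(1))(2\pi)^{-m}(\Omega_n/\Theta)^{m/n}$, and comparison with (a) proves (b). ∎

**Remark.** The constant in (a) cannot hold for the whole class of generalized sigmoidal functions of Huang (2025). That class contains $\sigma(t)=e^t$, for which the bias merges with the output weight, so part 3 applies with $n+1$ in place of $n+2$.

## 6 Discussion

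Two mechanisms produce the factor $n+2$. Colliding units realize a cluster space at the rate of $n+2$ derivatives per unit. The infinitely many poles of the activation function then allow almost all of these derivatives to serve as independent sampling channels. The first mechanism needs at least three hidden parameters per unit, which is why our proof excludes $n=1$.

The constructions use large output weights, and we give no bound on their size or on the modulus of continuity of the parameter selection. We make no claim that gradient descent finds these networks.

The upper bound of theorem 4 also holds for arbitrary parameter selection, but its matching lower bound uses continuity. Propositions 1 and 2 remove this hypothesis for polynomials and band-limited functions. For $W^m$ with arbitrary selection, we do not close the logarithmic gap left by Maiorov and Meir (2000).

## References

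Alexander, J., and Hirschowitz, A. (1995). Polynomial interpolation in several variables. *Journal of Algebraic Geometry*, 4, 201–222.

Bi, R., and Deng, W. (2026). Fully deterministic shallow neural networks with localized activations: Construction and optimal Sobolev approximation. arXiv:2610.09338.

Blekherman, G., and Teitler, Z. (2015). On maximum, typical and generic ranks. *Mathematische Annalen*, 362, 1021–1031.

Blomenhofer, A. T., and Casarotti, A. (2023). Nondefectivity of invariant secant varieties. arXiv:2312.12335.

Chong, K. F. E. (2020). A closer look at the approximation capabilities of neural networks. arXiv:2002.06505.

DeVore, R., Howard, R., and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Mathematica*, 63, 469–478.

Draisma, J. (2008). A tropical approach to secant dimensions. *Journal of Pure and Applied Algebra*, 212, 349–363.

Fu, Z., and Wang, Y. (2026). Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797.

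Goldberg, P., and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 131–148.

Huang, C. (2025). Understanding two-layer neural networks with smooth activation functions. arXiv:2507.14177.

Li, J., Mao, T., and Xu, J. (2026). Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations. arXiv:2608.18520.

Maiorov, V., and Meir, R. (2000). On the near optimality of the stochastic approximation of smooth functions by neural networks. *Advances in Computational Mathematics*, 13, 79–103.

Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8, 164–177.

Papoulis, A. (1977). Generalized sampling expansion. *IEEE Transactions on Circuits and Systems*, 24, 652–654.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 167–178.
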